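# HOW FAR CAN EXAMPLE DIFFICULTY GO? SHARP LIMITS ON SUPPRESSION AND RELEARNING IN A GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many methods correct spurious correlations by scoring examples and combining their features with weights derived from the scores. GEAR, a recent method of this kind, bounds its worst-group regret in a Gaussian model by the square root of three error terms. With $d$ features and $n$ examples, this gives $(d/n)^{1/4}$ up to logarithms, provided its fitting and reference errors vanish. We determine how far this rate can be improved. We study linear heads in the same model, with an unknown feature basis, bounded signals, and a task signal and minority share bounded away from zero. A learner that knows the sample Gram matrices and adaptively computes at most $d(d/n)^{1/4}$ linear score vectors or weighted feature sums has worst-case regret $\Omega((d/n)^{1/4})$. A new suppression rule attains this rate with $O(\log\log d)$ such operations and no fitting or reference conditions. With unrestricted access to the data, the minimax regret without group annotations is $\Theta(n^{-1/4}+(d/n)^{1/3})$. We also quantify the value of a supplied reference classifier. All rates are stated at confidence $0.9$, and none relies on a hardness conjecture.

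## 1 INTRODUCTION

A classifier that relies on context can be accurate on average and still fail on examples whose context is unusual for their label. Worst-group accuracy (WGA) measures this failure (Sagawa et al., 2020). When groups are not annotated, example difficulty often serves as a substitute. JTT upweights the mistakes of a reference classifier, and AFR weights examples by its confidence (Liu et al., 2021; Qiu et al., 2023). GEAR uses difficulty ranks to construct feature directions, then chooses by validation between suppressing those directions and relearning with new weights (Anonymous, 2026).

In an additive Gaussian model, Theorem 4.2 of the GEAR paper bounds the gap to the best linear WGA by

$$C_{\rm model}\sqrt{\varepsilon_{\rm fit}+\varepsilon_{\rm ref}+\varepsilon_{\rm val}}. \tag{1}$$

For linear heads, its bound on the validation error has order $\sqrt{d/n}$ up to logarithms. The other two errors are shown to vanish under exact moment conditions. This leaves open whether some method achieves the resulting rate without those conditions, and whether better weights, directions, or validation rules could achieve more. The paper also identifies the choice of reference as an unresolved difficulty.

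Existing theory does not settle these questions. Within a class, the features form a two-component Gaussian mixture with unknown covariance. The minimax rate for its mixing measure is $n^{-1/8}$ in one dimension and $(d/n)^{1/8}$ in general (Wu & Yang, 2020; Bui, 2026). These results concern a different loss and do not use the separation of task and context features. Davis et al. (2021) give evidence of a computational gap for clustering such mixtures, and Zhou et al. (2026) prove a conditional gap for removing spurious features across environments. Unconditional bounds are known for PCA and regression with matrix–vector products (Simchowitz et al., 2018; Braverman et al., 2020), for a fixed number of first-order iterations (Celentano et al., 2020), and for non-Gaussian component analysis with limited memory (Dudeja & Hsu, 2024). We adopt the matrix–vector model, allow unlimited memory and data reuse, and also reveal the sample Gram matrices.

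For the Gaussian class defined in Section 2, our contributions are:

- We prove that $(d/n)^{1/4}$ is the limit for learners that use at most $d(d/n)^{1/4}$ score vectors and weighted feature sums, and we give a suppression rule that attains it.
- We determine the unrestricted minimax regret, $n^{-1/4}+(d/n)^{1/3}$. It is of smaller order whenever both $d$ and $n/d$ grow.
- We show that a reference with context alignment $\omega\le1/2$ leaves the unrestricted rate unchanged, and we determine how much it improves the restricted rate.

Section 2 describes the model and the method. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2 TCS: SQUARED SCORES GUIDE THE CORRECTION

*Tail-Contrast Suppression* (TCS) estimates a context direction from examples with extreme scores and subtracts a multiple of it from the head.

**Model and objective.** Let $Y\in\{\pm1\}$ be a uniform task label and $E\in\{\pm1\}$ an unobserved context, with $\mathbb P(E=Y\mid Y)=p$. Put $S=YE$ and $\rho=2p-1$. The features $Z\in\mathbb R^d$ satisfy

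$$T:=YZ=\mu+S\nu+\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\qquad \mu^\top\Sigma^{-1}\nu=0, \tag{2}$$

where $\Sigma\succ0$ and $\xi$ is independent of $(Y,E)$. This is GEAR's model after an unknown invertible change of basis. A learner who knew the task and context blocks could simply discard the latter.

Write $\|w\|_M^2=w^\top Mw$ and $\gamma=\|\mu\|_{\Sigma^{-1}}$. Fix a known $\Gamma\ge10$. We consider all distributions with

$$\Gamma^{-1}\le\gamma\le\Gamma,\qquad 0<\|\nu\|_{\Sigma^{-1}}\le\Gamma,\qquad \tfrac12<p\le1-\Gamma^{-1}. \tag{3}$$

For a fixed weighting strength and comparison scale, $C_{\rm model}$ is bounded on this class. The head $w^\star=\Sigma^{-1}\mu$ maximizes WGA (Anonymous, 2026, Proposition C.1). The regret of predicting $\operatorname{sign}(w^\top Z)$ is

$$\operatorname{Reg}(w)=\Phi(\gamma)-\Phi\!\left(\frac{w^\top\mu-|w^\top\nu|}{\|w\|_\Sigma}\right),$$

where $\Phi$ is the standard normal distribution function. We set $\operatorname{Reg}(0)=1$.

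**References.** Let $m=\mathbb ET=\mu+\rho\nu$ and $K=\operatorname{Cov}(T)=\Sigma+(1-\rho^2)\nu\nu^\top$. The learner receives a nonzero head $h_{\rm ref}$, fixed before the data are drawn. Its *alignment* is

$$\frac{|h_{\rm ref}^\top\nu|}{\|h_{\rm ref}\|_K\,\|\nu\|_{K^{-1}}}.$$

This is the absolute within-class correlation between its score and the context score $\nu^\top\Sigma^{-1}Z$. We assume the alignment is at least $\omega$. The case $\omega=0$ promises no outside information. Learners may also fit their own references.

**Access to the data.** There are $n$ training and $n$ validation examples, all independent. An *$R$-pass learner* receives the task labels and the Gram matrix $\mathbf Z^\top\mathbf Z$ of each $n\times d$ feature matrix. It then makes at most $R$ adaptive requests, each to either matrix, of the form

$$\mathbf Zw\quad\text{(scores)}\qquad\text{or}\qquad\mathbf Z^\top q\quad\text{(a weighted feature sum)}.$$

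Weights may have either sign. Answers are exact, and randomness, memory, and computation are unlimited.

Standardization uses the Gram matrix and one sum. A rank direction takes two passes, as does a gradient of any weighted logistic loss. Forming regions and validating a head use scores. Fixed-feature GEAR with linear references and a gradient-based solver is therefore an $R$-pass learner. The same holds for the linear versions of JTT and AFR.

TCS has three steps. Put $\delta=\sqrt{d/n}$ and divide the validation set into four quarters. The first is reserved for variants that construct their own reference.

### 2.1 Step 1: Whiten and initialize

Compute the training mean $\widehat m$ and covariance $\widehat K$ of $T$. Change coordinates so that $\widehat K=I$, transforming heads to preserve their scores. Let $h_0$ be the unit vector along

$$G_1\widehat m+G_2\,h_{\rm ref}/\|h_{\rm ref}\|+G_3/\sqrt d,$$

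where $G_1,G_2\sim\mathcal N(0,1)$ and $G_3\sim\mathcal N(0,I_d)$ are independent.

### 2.2 Step 2: Estimate the context direction

For a reference $h$, GEAR's expected rank direction is a combination of $\Sigma h$ and $\nu$ (Anonymous, 2026, Eq. 23). The first term can remove useful task information. Weighting by a squared centered score eliminates that term.

From three fresh examples, form $X=(2T-T'-T'')/\sqrt6$. This vector has mean zero. With $b=\|\nu\|$ and $v=\nu/b$, additivity of third cumulants gives

$$\mathbb E[(h^\top X)^2X]=-\lambda\,(h^\top v)^2v,\qquad \lambda=2\rho(1-\rho^2)b^3/\sqrt6. \tag{4}$$

For $j=0,\dots,J$, average $(h_j^\top X)^2X$ over $\lfloor n2^{-j}/24\rfloor$ fresh triples from the second quarter. Call the result $g_j$ and set $h_{j+1}=g_j/\|g_j\|$. Stop early if $\|g_j\|\ge4D2^j\delta$. Here $J=\lceil D+\log_2\log_2d\rceil$, and $D$ is a sufficiently large constant depending on $\Gamma$. One more update, using the third quarter, gives a unit vector $\widehat v$.

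This update is tensor power iteration, also used in independent component analysis (Hyvärinen, 1999). Montanari & Richard (2014) analyze its dependence on a warm start, and Radojičić et al. (2025) study skewness for unsupervised discrimination. Bardone & Goldt (2024) show that correlated low-order signals can speed the learning of higher-order ones. Here the class mean supplies the warm start.

### 2.3 Step 3: Choose the suppression strength

The third and fourth cumulants of $\widehat v^\top T$ are

$$\kappa_3(\rho,b')=-2\rho(1-\rho^2)b'^3,\qquad \kappa_4(\rho,b')=-2(1-\rho^2)(1-3\rho^2)b'^4, \tag{5}$$

where $b'=\widehat v^\top\nu$. Estimate both on the last quarter. Choose $(\widehat\rho,\widehat b)$ to minimize the larger discrepancy in Eq. (5), over a grid of mesh $n^{-1/2}$ in $[0,1-2/\Gamma]\times[-2\Gamma,2\Gamma]$. Return

$$\widehat w=\widehat m-\widehat\rho\,\widehat b\,\widehat v.$$

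## 3 WHEN THE RATE CAN BE IMPROVED

Let $\mathfrak M_R$ be the infimum of all $\varepsilon$ for which some $R$-pass learner has $\mathbb P\{\operatorname{Reg}(\widehat w)\le\varepsilon\}\ge0.9$ for every distribution satisfying Eqs. (2)–(3) and every reference of alignment at least $\omega$. Define $\mathfrak M_\infty$ in the same way for learners that see all features and task labels. Throughout, $2\le d\le n$ and $0\le\omega\le1/2$. Constants $c,C>0$, including those in $\asymp$, depend only on $\Gamma$.

**Theorem 3.1** (Minimax regret without group annotations)**.**

$$\mathfrak M_\infty\asymp n^{-1/4}+(d/n)^{1/3}.$$

The two terms have different sources. When the context has a small strength $b$, ignoring it costs about $b^2$. Finding its direction requires the third moment $b^3$ to exceed $\sqrt{d/n}$. Choosing how much to suppress requires separating $b$ from $\rho$, and hence requires the fourth moment $b^4$ to exceed $n^{-1/2}$. In particular, no learner improves on $n^{-1/4}$ in fixed dimension.

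Our main result shows that the improvement in growing dimension is out of reach for learners with few passes and no outside information.

**Theorem 3.2** (Limits of scores and weighted sums)**.** *Let $A_R=\max\{\omega^2,(d/n)^{1/4},R/d\}$. For every $R\ge1$,*

$$\mathfrak M_R\ge c\left\{n^{-1/4}+\Big(\frac d{nA_R}\Big)^{1/3}\right\}.$$

*TCS uses polynomial time and at most $C\log\log(8d)$ passes. With probability at least $0.9$, its regret is at most $C\{n^{-1/4}+(d/(nA_1))^{1/3}\}$. Consequently, if $C\log\log(8d)\le R\le d\max\{\omega^2,(d/n)^{1/4}\}$, then*

$$\mathfrak M_R\asymp n^{-1/4}+\min\left\{\Big(\frac dn\Big)^{1/4},\Big(\frac d{n\omega^2}\Big)^{1/3}\right\}. \tag{6}$$

*For $\omega=0$, this rate is $(d/n)^{1/4}$.*

The mean head has alignment about $b$, and repeated reweighting amplifies this alignment only when $b^3\cdot b$ exceeds $\sqrt{d/n}$. Below that threshold, additional rounds do not help within the stated budget. For example, when $n=d^2$ and $\omega=0$, the best rate is $d^{-1/4}$ with $O(\log\log d)$ passes and also with $d^{3/4}$ passes. The unrestricted rate is $d^{-1/3}$.

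Consider fixed-feature GEAR with zero-intercept linear heads, all fitted from the data within $d(d/n)^{1/4}$ passes. Theorem 3.2 and Eq. (1) give a distribution on which its three errors sum to at least $c\sqrt{d/n}$ with probability above $0.1$. Here $c$ also depends on GEAR's fixed weighting strength and comparison scale. Changing the regions, weights, candidates, or validation criterion cannot improve the worst-case regret beyond $(d/n)^{1/4}$. By Eq. (6), an outside reference begins to help at alignment $(d/n)^{1/8}$.

Efficient methods can cross this barrier by using another kind of score.

**Proposition 3.3** (Feature norms as difficulty scores)**.** *A polynomial-time learner with full access to the features has, with probability at least $0.9$, regret at most*

$$C\left[n^{-1/4}+\min\{(d/n)^{1/4},(d^{3/2}/n)^{1/3}\}\right].$$

This learner builds its reference by weighting examples with squared feature norms, following the partial-trace idea from tensor PCA (Hopkins et al., 2016; Anandkumar et al., 2017). At $n=d^4$ and $\omega=0$, it attains $d^{-5/6}$, whereas learners with $d^{1/4}$ passes are limited to $d^{-3/4}$.

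Appendix A.2 proves all three upper bounds. Appendices A.3 and A.4 prove the lower bounds.

## 4 DISCUSSION

The rate suggested by GEAR's analysis is attainable throughout the class in Eq. (3). Without an outside reference, it is also optimal for a broad family of difficulty-based methods. Improving it requires a sufficiently aligned reference, more passes, or statistics beyond linear scores and weighted sums.

The results concern fixed features, one binary context, and a minority share bounded away from zero. They are worst-case statements, and the hard instances have weak context signals. The pass lower bound does not cover nonlinear references or representation learning. We do not determine the dependence on $R$ beyond the range of Eq. (6), or whether polynomial time always suffices for the rate in Theorem 3.1.

## A PROOFS OF THE MAIN RESULTS

### A.1 Common setup and preliminary results

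Unmarked norms are Euclidean or operator norms, and $\Pi_V$ denotes orthogonal projection onto $V$. We use three standard facts.

**(F1)** If an $n\times d$ matrix $\mathbf X$ has independent, centered, isotropic rows with bounded sub-Gaussian norm, then $\|\mathbf X^\top\mathbf X/n-I\|\le C\{\sqrt{(d+t)/n}+(d+t)/n\}$ with probability at least $1-2e^{-t}$ (Vershynin, 2018, Theorem 4.6.1).

**(F2)** A 1-Lipschitz function of a uniform unit vector in $\mathbb R^k$ deviates from its mean by more than $t$ with probability at most $2e^{-ckt^2}$ (Vershynin, 2018, Theorem 5.1.4).

**(F3)** The Hermite polynomials $H_j$, orthonormal under $\mathcal N(0,1)$, satisfy $|H_j(x)|\le2e^{x^2/4}$ by Cramér's inequality and $\|H_j\|_{L^4}\le3^{j/2}$ by Gaussian hypercontractivity.

**Lemma A.1** (Regret and head error)**.** *For $w\ne0$,*

$$c\left\|\frac w{\|w\|_\Sigma}-\frac{w^\star}\gamma\right\|_\Sigma^2\le\operatorname{Reg}(w)\le C\big(\|w-w^\star\|_\Sigma^2+|w^\top\nu|\big).$$

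*Proof.* Since $w^\top\mu=w^\top\Sigma w^\star$ and $\|w^\star\|_\Sigma=\gamma$,

$$\gamma-\frac{w^\top\mu}{\|w\|_\Sigma}=\frac\gamma2\left\|\frac w{\|w\|_\Sigma}-\frac{w^\star}\gamma\right\|_\Sigma^2\le\frac2\gamma\|w-w^\star\|_\Sigma^2.$$

For the lower bound, drop $|w^\top\nu|$ and use $\Phi'\ge c$ on $[-\gamma,\gamma]$. For the upper bound, if $\|w-w^\star\|_\Sigma\le\gamma/2$, use $\|w\|_\Sigma\ge\gamma/2$ and $\Phi'\le1$. Otherwise use $\operatorname{Reg}\le1$, which also covers $w=0$. □

**Lemma A.2** (Stability of the suppression strength)**.** *Let $(\rho_i,b_i)\in[0,1-2/\Gamma]\times[-2\Gamma,2\Gamma]$ for $i=1,2$. Suppose each cumulant in Eq. (5) differs between the two pairs by at most $\varepsilon\le1$. With $B=\max_i|b_i|$,*

$$B\,|\rho_1b_1-\rho_2b_2|\le C\sqrt\varepsilon.$$

*Proof.* Put $t_i=\rho_ib_i$ and $V_i=(1-\rho_i^2)b_i^2\asymp b_i^2$. Then $\kappa_3=-2tV$ and $\kappa_4=-2V^2+4t^2V$. Writing $\Delta$ for the first value minus the second, expansion gives

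$$\Delta\kappa_4=-2(V_1+V_2+2t_1t_2)\Delta V-2(t_1+t_2)\Delta\kappa_3. \tag{7}$$

Fix a large constant $C_0$. If $B\le C_0\varepsilon^{1/4}$, the claim follows from $|\Delta t|\le2B$. Assume otherwise.

If $t_1t_2<0$, then $|t_1|V_1+|t_2|V_2\le\varepsilon/2$. Hence $|t_i|\le C\varepsilon^{1/3}$ and $|t_1t_2|\le CB^2/C_0^2$. For either sign of $t_1t_2$, we therefore have $V_1+V_2+2t_1t_2\ge cB^2$. Equation (7) gives $|\Delta V|\le C\varepsilon/B^2$.

We may assume $V_1\ge V_2$, so $V_1\ge cB^2$. The identity $V_1\Delta t=-\Delta\kappa_3/2-t_2\Delta V$ yields $B|\Delta t|\le C\varepsilon/B^2\le C\sqrt\varepsilon$. □

### A.2 Proof of the upper bounds

We may assume $\delta$ is below a small constant, since otherwise all three bounds are trivial. The failure probabilities below sum to less than $0.1$.

**Step 1: control whitening.** The vector $K^{-1/2}(T-m)$ is isotropic with sub-Gaussian norm at most $C$. By (F1) and Markov's inequality, with probability at least $0.99$ the new coordinates satisfy

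$$\|K-I\|\le C\delta\le\tfrac12,\qquad\|\widehat m-m\|\le C\delta.$$

Condition on such a training set. Then $\|\Sigma\|\le2$, $b\le2\Gamma$, and $\|\widehat m\|\le C$. Equation (2) gives $w^\star=K^{-1}\mu$ and $\nu^\top w^\star=0$, so

$$\|w^\star-\mu\|\le C\delta,\qquad|\mu^\top v|\le C\delta,\qquad|\widehat m^\top v-\rho b|\le C\delta. \tag{8}$$

A reference of alignment at least $\omega$ has $|h_{\rm ref}^\top v|/\|h_{\rm ref}\|\ge\omega/2$. Put $L=\rho b^2$. Since $\lambda\asymp\rho b^3$,

$$L\le C\lambda^{2/3},\qquad L^2\le C\lambda\rho b. \tag{9}$$

**Step 2: reduce regret to direction error.** Condition on $\widehat v$, and let $\phi$ be its angle with $v$. With probability at least $0.99$, both sample cumulants have error at most $C/\sqrt n$. The maps in Eq. (5) are Lipschitz on the search rectangle, so the fitted cumulants have the same order of error. For $e=\rho b'-\widehat\rho\widehat b$, Lemma A.2 gives $|b'e|+e^2\le Cn^{-1/4}$. Moreover,

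$$\widehat w-\mu=(\widehat m-m)+\rho(\nu-b'\widehat v)+e\widehat v.$$

The vector $\nu-b'\widehat v$ has squared norm $b^2\sin^2\phi$, which also equals its inner product with $\nu$. Lemma A.1 and Eq. (8) give

$$\operatorname{Reg}(\widehat w)\le C\big(\delta+n^{-1/4}+L\sin^2\phi\big). \tag{10}$$

**Step 3: amplify the initial alignment.** Define

$$x_\star=\max\{|\widehat m^\top v|,\ |h_{\rm ref}^\top v|/\|h_{\rm ref}\|,\ d^{-1/2}\}.$$

We claim that, for a sufficiently large $C_1$,

$$\lambda x_\star\ge C_1\delta\quad\Longrightarrow\quad L\sin^2\phi\le C\delta^{2/3}\ \text{ with probability at least }0.97. \tag{11}$$

Write $x_j=|h_j^\top v|$. Before normalization, the initial vector has bounded expected squared norm. Its component along $v$ is centered Gaussian with standard deviation at least $x_\star$. Thus $x_0\ge c_0x_\star$ with probability at least $0.99$, for a constant $c_0>0$.

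By Eq. (4), $g_j=-\lambda x_j^2v+e_j$, with $\mathbb E\|e_j\|^2\le C2^j\delta^2$ and $\mathbb E(e_j^\top v)^2\le C2^j\delta^2/d$. For large $D$, Markov's inequality and a union bound give, with probability at least $0.99$,

$$\|e_j\|\le D2^j\delta,\qquad|e_j^\top v|\le D2^j\delta/\sqrt d\qquad\text{for all }j.$$

If the loop stops early at $j$, then $\|e_j\|\le\|g_j\|/4$, so $x_{j+1}\ge1/2$. If it does not, put $y_j=\lambda x_j/(16D2^j\delta)$ to obtain

$$x_{j+1}\ge4y_jx_j-\frac1{4\sqrt d}.$$

Choose $C_1$ so that $y_0\ge\max\{2,1/c_0\}$. As long as the loop continues, induction gives $y_jx_j\ge d^{-1/2}$, $x_{j+1}\ge2y_jx_j$, and $y_{j+1}\ge y_j^2$. Hence $x_{j+1}\ge2^{2^j}c_0/\sqrt d$. This exceeds one at $j=J$, so the stopping condition must be met.

The final update therefore has a mean parallel to $v$ of length at least $\lambda/4$. Its error is at most $C\delta$ with probability at least $0.99$. Thus $\lambda\sin\phi\le C\delta$, and Eq. (9) gives $L\sin^2\phi\le C(\lambda\sin\phi)^{2/3}\le C\delta^{2/3}$. This proves Eq. (11).

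**Step 4: prove the upper bound in Theorem 3.2.** If the hypothesis of Eq. (11) fails, Eqs. (8)–(9) give

$$L\le C\sqrt\delta,\qquad L\le C\left(\frac\delta{\max\{\omega,d^{-1/2}\}}\right)^{2/3}.$$

In either case, $L\sin^2\phi\le C(d/(nA_1))^{1/3}$, and Eq. (10) applies. Each update takes one score pass and one sum pass. The mean and the cumulants take one pass each.

**Step 5: prove the upper bound in Theorem 3.1.** Take a $1/4$-net of the unit sphere with at most $9^d$ points. Split the triples from the first quarter into $\lceil Cd\rceil$ blocks. For each net point $h$, estimate $\mathbb E(h^\top X)^3=-\lambda(h^\top v)^3$ by the median of the block means. Chebyshev's inequality, a binomial tail bound, and a union bound make all errors at most $C\delta$ with probability at least $0.99$.

Run TCS with the net point having the largest absolute estimate as its reference. Some net point has $h^\top v\ge31/32$. If $\lambda\ge C_2\delta$ for large $C_2$, the chosen point therefore has $|h^\top v|\ge1/2$, and Eq. (11) applies. Otherwise $L\le C\delta^{2/3}$. Equation (10) completes the proof.

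**Step 6: prove Proposition 3.3.** Let $h_{\rm ref}$ average $(\|X\|^2-\|X'\|^2)X$ over independent pairs of triples from the first quarter. Summing Eq. (4) over an orthonormal basis shows that its mean is $-\lambda v$.

Each $X$ is a bounded vector plus an independent centered Gaussian vector with bounded covariance. Hence $\|X\|^2-\|X'\|^2$ has $L^4$ norm at most $C\sqrt d$. By Cauchy–Schwarz and Markov, with probability at least $0.99$ the error in $h_{\rm ref}$ has norm at most $C\sqrt d\,\delta$ and component at most $C\delta$ along $v$.

If $\lambda\ge C_2d^{1/4}\delta$ for large $C_2$, then

$$\lambda x_\star\ge\frac{\lambda^2}{2(\lambda+C\sqrt d\,\delta)}\ge C_1\delta,$$

and Eq. (11) applies. Otherwise $L\le C(d^{3/2}/n)^{1/3}$. The bound $(d/n)^{1/4}$ from Step 4 holds for any reference, so Eq. (10) proves the proposition. □

### A.3 Proof of Theorem 3.1: The lower bound

**Feature distributions.** We hide the context by matching the first two moments to a fixed Gaussian, as in Diakonikolas et al. (2017) and Bui (2026). The orthogonality condition in Eq. (2) additionally fixes the angle between the context and the mean.

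For $k\in\{1/8,1\}$, take $\rho=k/\sqrt{1+k^2}$ and $\bar S=(S-\rho)/\sqrt{1-\rho^2}$. Then $|\bar S|\le3$, and its first three moments are $0,1,-2k$. For $0<a\le1/10$ and a unit vector $v$ with $v_1=ka$, set

$$\mu=e_1-kav,\qquad\nu=\frac{av}{\sqrt{1-\rho^2}},\qquad\Sigma=I-a^2vv^\top,\qquad h_{\rm ref}=e_2. \tag{12}$$

Here $e_1,\dots,e_d$ are the coordinate vectors. Since $\mu^\top v=0$, these parameters satisfy Eqs. (2)–(3). They give $m=e_1$, $K=I$, $w^\star=\mu$, and alignment $|v_2|$. Because $\Sigma\succeq I/2$, Lemma A.1 implies

$$\operatorname{Reg}(w)\ge c\,\big\|w/\|w\|-\mu/\|\mu\|\big\|^2. \tag{13}$$

The component of $T-e_1$ along $v$ is $a\bar S+\sqrt{1-a^2}\,G$, with $G$ standard normal. The orthogonal components are independent standard normals. The Hermite generating function gives $\mathbb EH_j(a\bar S+\sqrt{1-a^2}\,G)=a^j\mathbb EH_j(\bar S)$. The density of $T-e_1$ relative to $\mathcal N(0,I)$ is therefore

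$$\ell(x)=1-\frac{2ka^3}{\sqrt6}H_3(v^\top x)+\sum_{j\ge4}a^j\,\mathbb E[H_j(\bar S)]\,H_j(v^\top x). \tag{14}$$

By (F3), the last sum has $L^4$ norm at most $Ca^4$, and $\|\ell-1\|_{L^4}\le Ca^3$. Task labels are independent of $T$ and carry no further information.

**Step 1: hide the suppression strength.** Compare $(k,a)=(1,\varepsilon)$ with $(1/8,2\varepsilon)$, using $v=ka\,e_1+\sqrt{1-k^2a^2}\,e_2$ in each case. Both references have alignment above $1/2$. The cubic coefficients in Eq. (14) agree, and $\|v-v'\|\le C\varepsilon$. Since

$$\|H_3(v^\top\cdot)-H_3(v'^\top\cdot)\|_{L^2}^2=2-2(v^\top v')^3\le3\|v-v'\|^2,$$

we have $\|\ell-\ell'\|_{L^2}\le C\varepsilon^4$. Splitting according to whether $\max\{\ell,\ell'\}\ge1/2$ gives

$$\mathbb E(\sqrt\ell-\sqrt{\ell'})^2\le2\|\ell-\ell'\|_{L^2}^2+16\|\ell-1\|_{L^4}^4\le C\varepsilon^8.$$

For $\varepsilon=cn^{-1/8}$, the two laws of the full sample are within total variation $1/2$. The normalized optimal heads have second coordinates $-\varepsilon$ and $-\varepsilon/4$. By Eq. (13), no head has regret below $c\varepsilon^2$ under both laws. Under one of them, every learner has regret at least $cn^{-1/4}$ with probability at least $1/4$.

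**Step 2: hide the direction.** Take $k=1$ and

$$v=ae_1+\omega e_2+\sqrt{1-a^2-\omega^2}\,u, \tag{15}$$

where $u$ is uniform on the unit sphere of $\operatorname{span}(e_3,\dots,e_d)$. Let $P$ be the joint law of $u$ and the data. Let $Q$ be the law under which $T-e_1$ is standard normal and independent of $u$.

Let $\widehat h$ be the normalized projection of the output onto the last $d-2$ coordinates, or $e_3$ if that projection is zero. The corresponding projection of $\mu/\|\mu\|$ is parallel to $u$ and has length at least $0.8a$. By Eq. (13), regret at most $ca^2$, for a small enough $c$, implies the event

$$\mathcal G=\{|\widehat h^\top v|\ge1/2\}.$$

Thus $P(\mathcal G)\le3/4$ suffices for a minimax lower bound of $ca^2$.

By (F2), $Q(\mathcal G)\le2e^{-cd}$. Cauchy–Schwarz and Eq. (14) give

$$P(\mathcal G)^2\le(1+Ca^6)^{2n}\,Q(\mathcal G).$$

Taking $a^6$ to be a small multiple of $d/n$ proves the bound $c(d/n)^{1/3}$ once $d$ exceeds an absolute constant. For smaller $d$, Step 1 already implies it. □

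### A.4 Proof of Theorem 3.2: The lower bound

We track the overlap between the learner's observations and the hidden signal, following the general strategy of Simchowitz et al. (2018). The additional task is to exploit the matching of second moments despite data reuse and access to the Gram matrices. We do this by simulating the learner from a smaller experiment. All constants in this section are absolute.

**Lemma A.3** (Limited observations)**.** *Let $s,s'\in\mathbb R^n$ be independent, with independent entries. Under $P$, the entries have the law of $a\bar S+\sqrt{1-a^2}\,G$, with $k=1$ and $a\le1/10$. Under $Q$, they are standard normal. An observer receives the following for $s$, and likewise for $s'$:*

- *the norm $\|s\|$;*
- *$N$ copies $\eta s+g_j$, with independent $g_j\sim\mathcal N(0,I_n)$;*
- *$M$ exact inner products with vectors chosen adaptively from all previous observations.*

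*Put $x^2=N\eta^2/(1+N\eta^2)$ and $H=M+1+na^6x^4$. If $x\le1/2$ and $H\le cn$, every event $F$ determined by the observations and private randomness satisfies*

$$P(F)\le0.1+e^{CH}Q(F).$$

*Proof.* **The likelihood ratio.** The rescaled sum of the copies is $y=xs+\sigma g$, where $\sigma^2=1-x^2$ and $g$ is standard normal. The differences between copies are independent of $(s,y)$, so we treat them as private randomness. Put $e=s-xy$.

Give the observer one extra measurement, made first, along $y$. We may take the measurement vectors to be the orthonormal columns of a matrix $U$ with exactly $M_1=M+1$ columns. The observations are then equivalent to

$$y,\qquad q=\|e\|^2,\qquad z=U^\top e.$$

Under $Q$, $e\sim\mathcal N(0,\sigma^2I)$ is independent of $y$. By rotation invariance and induction over the measurements, the two residuals are conditionally independent given all observations. Each is uniform on its sphere $\{\|e\|^2=q,\ U^\top e=z\}$. This is the same conditional law as if the realized $U$ had been fixed in advance.

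The likelihood ratio of the observations is the conditional $Q$-expectation of the full likelihood ratio. It is therefore the product, over the two vectors, of

$$\Lambda(y)\,\frac{f_U(q,z\mid y)}{f_0(q,z)}. \tag{16}$$

Here $\Lambda$ is the likelihood ratio of $y$. The functions $f_U$ and $f_0$ are the conditional densities under $P$ and $Q$ for a fixed $U$, evaluated at the realized one. Holding $s'$, its copies, and the private randomness fixed, the same argument shows that $f_U$ at the realized $U$ is the $P$-density of $(q,z)$ given $y$.

**A density bound for every $U$.** Under $P$, Gaussian conditioning gives

$$e=\zeta+\sigma_1G',\qquad\zeta_i=\frac{a\sigma^2}{1-a^2x^2}(\bar S_i-axy_i),\qquad\sigma_1^2=\frac{(1-a^2)\sigma^2}{1-a^2x^2}\in[\tfrac12,1],$$

where $G'$ is standard normal and independent of $(\bar S,y)$.

Given $y_i$, the law of $\bar S_i$ is its prior tilted by $\exp(t_1\bar S_i+t_2\bar S_i^2)$, with

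$$t_1=\frac{axy_i}{1-a^2x^2},\qquad t_2=-\frac{a^2x^2}{2(1-a^2x^2)}.$$

Since $\bar S_i$ is bounded, the tilted mean has bounded first and second derivatives in $(t_1,t_2)$. At the origin it vanishes, and its $t_1$-derivative is $\operatorname{Var}(\bar S_i)=1$. It thus equals $t_1+O(t_1^2+|t_2|)$. The linear term cancels in $\bar\zeta=\mathbb E[\zeta\mid y]$, leaving

$$|\bar\zeta_i|\le Ca^3x^2(1+y_i^2),\qquad\mathbb E\|\bar\zeta\|^2\le Cna^6x^4. \tag{17}$$

Fix $U$ and condition on $(\bar S,y)$. Then $z\sim\mathcal N(U^\top\zeta,\sigma_1^2I)$. Independently, $(q-\|z\|^2)/\sigma_1^2$ is noncentral $\chi^2_{n-M_1}$. Its density is at most $C/\sqrt n$, because it has an independent central $\chi^2_{n-M_1-1}$ summand. With $z'=z-U^\top\bar\zeta$, it follows that

$$f_U(q,z\mid y)\le\frac C{\sqrt n}\,e^{-\|z'\|^2/2}\,\mathbb E\big[e^{(Uz')^\top(\zeta-\bar\zeta)}\mid y\big].$$

Given $y$, the coordinates of $\zeta$ are independent, and each lies in an interval of length at most one. Hoeffding's lemma bounds the last expectation by $e^{\|z'\|^2/4}$. Since $\|z'\|^2\ge\|z\|^2/2-\|\bar\zeta\|^2$,

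$$f_U(q,z\mid y)\le\frac C{\sqrt n}\exp\left(\frac{\|\bar\zeta\|^2}4-\frac{\|z\|^2}8\right)\qquad\text{for every }U. \tag{18}$$

**Typical observations.** Each of the following holds with $P$-probability at least $0.99$:

$$\|\bar\zeta\|^2\le CH,\qquad|q-\sigma^2n|\le C\sqrt n,\qquad\Lambda(y)\le e^{CH}.$$

The first follows from Eq. (17). The second holds because the $e_i$ are independent, with $\mathbb Ee_i^2=\sigma^2$ and bounded fourth moments. For the third, $y_i$ has the law of $s_i$ with $a$ replaced by $ax$. Equation (14) then gives $\mathbb E_P\Lambda=\mathbb E_Q\Lambda^2\le e^{Cna^6x^6}$.

Integrate Eq. (18) over the stated interval for $q$. The probability that the first two events hold and $\|z\|^2>C'H$ is at most

$$Ce^{CH}e^{-C'H/16}(16\pi)^{M_1/2},$$

which is below $0.01$ for large $C'$. All four bounds therefore hold, for both vectors, with probability at least $0.9$.

On this event, $(q-\|z\|^2)/\sigma^2$ differs from $n-M_1$ by at most $C(\sqrt n+H)\le(n-M_1)/2$. By Stirling's formula, the $\chi^2_j$ density at $j+t$ is at least $cj^{-1/2}e^{-Ct^2/j}$ for $|t|\le j/2$. Using $H\le cn$ gives $f_0(q,z)\ge n^{-1/2}e^{-CH}$. Equations (16) and (18) now bound the likelihood ratio by $e^{CH}$ on an event of $P$-probability at least $0.9$. This proves the lemma. □

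**Step 1: choose the parameters.** The term $n^{-1/4}$ follows from Theorem 3.1. Write $A=A_R$. If $A\ge A_0$ for a fixed constant $A_0>0$, Theorem 3.1 also gives the other term. Assume $A<A_0$.

Use the prior in Eq. (15), with $P$, $Q$, $\widehat h$, and $\mathcal G$ as defined there. Set

$$a^2=\varepsilon\Big(\frac d{nA}\Big)^{1/3},\qquad\tau=BA.$$

We will choose $B$ large, then $\varepsilon$ small, and then $A_0$ small. Since $d/n\le A^4$,

$$a^2\le\varepsilon A,\qquad R\le d\tau/B,\qquad na^6\tau^2=\varepsilon^3B\,d\tau. \tag{19}$$

The last choice makes $a$, $\tau$, and $d/n$ as small as needed, and $d\ge1/A_0$ as large as needed. It remains to prove $P(\mathcal G)\le3/4$.

For either split, let $\mathbf X$ have rows $T_i-e_1$ and put $s=\mathbf Xv$. Given $v$, under both laws,

$$\mathbf X=sv^\top+\mathbf G(I-vv^\top),$$

where $\mathbf G$ is an independent standard Gaussian matrix and $s$ has the law in Lemma A.3.

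Given the labels, a pass on $\mathbf Z$ can be answered by one pass on $\mathbf X$. Its Gram matrix is determined by $\mathbf X^\top\mathbf X$ and $\mathbf X^\top\mathbf 1$. We add this sum for each split, and append the score request $\mathbf X\widehat h$ on the training split. The total is at most $R'=R+3\le4R$ passes.

For each split, let $V\subseteq\mathbb R^n$ be the span of all submitted weight vectors and returned score vectors. Let $\mathcal C$ be the event that, for at least one split,

$$\|\Pi_Vs\|^2>\tau\|s\|^2.$$

By (F1), $\|\mathbf X^\top\mathbf X/n-I\|\le0.1$ on the training split with $P$-probability at least $0.99$. If $\mathcal G$ also holds, the absolute cosine between $\mathbf X\widehat h\in V$ and $s$ is at least $4/11$. Thus, for $\tau\le1/16$,

$$P(\mathcal G)\le P(\mathcal C)+0.01. \tag{20}$$

**Step 2: bound the event under the Gaussian law.** Under $Q$, both $\mathbf X$ and $V$ are independent of $u$. By (F1), the singular values of $\mathbf X/\sqrt n$ lie in $[1/2,2]$, except with probability $2e^{-cn}$.

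Let $W=\mathbf X^\top V$, which has dimension at most $R'$. Since $\Pi_V\mathbf X=\Pi_V\mathbf X\Pi_W$, the inequality defining $\mathcal C$ then implies $\|\Pi_Wv\|>\sqrt\tau/4$. However,

$$\|\Pi_Wv\|\le\sqrt{2A}+\|\Pi_Wu\|,\qquad\mathbb E\big[\|\Pi_Wu\|\mid W\big]\le\sqrt{R'/(d-2)}\le3\sqrt A.$$

For $B\ge1600$, this requires a deviation of at least $\sqrt\tau/8$. By (F2),

$$Q(\mathcal C)\le Ce^{-cd\tau}, \tag{21}$$

with constants independent of $B$ and $\varepsilon$.

**Step 3: simulate the learner.** Fix $v$. We construct an observer as in Lemma A.3, with $\eta^2=\tau/R'$, that reproduces the interaction until $\mathcal C$ occurs. The construction is identical under $P$ and $Q$. For now, allow unlimited copies and measurements.

For each split, the observer knows $r=\|s\|$. Write $\bar s=s/r$ and fix a unit vector $f\in\mathbb R^n$. The observer draws

$$\mathbf X_0=rfv^\top+\mathbf G(I-vv^\top).$$

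Given $s$, the matrix $\mathbf X$ has the law of $O\mathbf X_0$, where $O$ is an independent uniform orthogonal matrix subject to $Of=\bar s$. The observer supplies $\mathbf X_0^\top\mathbf X_0$ as the Gram matrix. Each pass requires applying $O$ or $O^\top$ to a known vector.

We reveal $O$ only as needed. At any time it is known as a map from a subspace $V_0$ onto the current $V$. Given $s$ and this map, it remains uniform among the consistent orthogonal matrices, by invariance of Haar measure. After removing the known component of a request, there are two cases.

- A sum request needs $O^\top o$ for a unit vector $o\perp V$. The observer measures $\beta=o^\top\bar s$. The answer is uniform among unit vectors $o_0\perp V_0$ with $o_0^\top f=\beta$, which it can sample directly.
- A score request needs $Oo_0$ for a unit vector $o_0\perp V_0$. The observer computes $\beta=o_0^\top f$. The answer must be uniform on

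$$\{o\perp V:\ \|o\|=1,\ o^\top\bar s=\beta\}. \tag{22}$$

In both cases, $\|\Pi_V\bar s\|^2$ increases by $\beta^2$. If it would exceed $\tau$, the observer declares $\mathcal C$ and stops before answering.

To sample from Eq. (22), the observer draws fresh copies $\eta s+g_j$, projects them onto $V^\perp$, and measures each projected copy against $s$. It continues until their span $\mathcal H$ has dimension at least two and $\|\Pi_{\mathcal H}\bar s\|\ge|\beta|$. The measurements determine $\Pi_{\mathcal H}\bar s$, so it can then draw a uniform unit vector $o\in\mathcal H$ with $o^\top\bar s=\beta$.

Given $s$ and the past, the law of this output is invariant under every orthogonal map fixing $V$ and $s$ pointwise. These maps act transitively on the set in Eq. (22). The output is therefore uniform on that set, and the simulation is exact.

**Step 4: bound the number of copies.** Suppose $r^2\ge n/2$. For one score request, consider a block of $j=2+\lceil144\beta^2/\eta^2\rceil$ copies. Their projected sum, divided by $\sqrt j$, is $t\,\Pi_{V^\perp}s+g$, where $t\ge12|\beta|$ and $g$ is standard normal on $V^\perp$.

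By symmetry and Markov's inequality, $g^\top s\ge0$ and $\|g\|\le2\sqrt n$ hold together with probability at least $1/3$. The cosine of the sum with $s$ is then at least

$$\frac{tr(1-\tau)}{tr+2\sqrt n}\ge\frac t{2t+6}\ge|\beta|,$$

using $|\beta|\le\sqrt\tau\le1/4$. Blocks are independent, so the conditional expected number of copies is at most $3j\le9+432\beta^2/\eta^2$.

The answered requests satisfy $\sum\beta^2\le\tau$. The expected total per split is therefore at most $441R'$. Allow $N=10^5R'$ copies and $M=N+R'$ measurements per split, and abort if they run out. By Markov's inequality and $P(r^2<n/2)\le C/n$, the $P$-probability of aborting is at most $0.02$.

**Step 5: change the measure.** Let $F$ be the event that the observer declares $\mathcal C$ without aborting. Then

$$P(\mathcal C)\le P(F)+0.02,\qquad Q(F)\le Q(\mathcal C).$$

We have $x^2\le10^5\tau$. By Eq. (19), $H\le C(B^{-1}+\varepsilon^3B)\,d\tau$. For small $A_0$, the hypotheses of Lemma A.3 hold. Applying it for each $v$, averaging, and using Eq. (21) gives

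$$P(\mathcal C)\le0.12+C\exp\big\{[C(B^{-1}+\varepsilon^3B)-c]\,d\tau\big\}.$$

Since $d\tau\ge BR\ge B$, choosing $B$ large and then $\varepsilon$ small makes the right side at most $1/2$. Equation (20) gives $P(\mathcal G)\le0.51$. By Step 2 of Appendix A.3,

$$\mathfrak M_R\ge ca^2=c\varepsilon\Big(\frac d{nA_R}\Big)^{1/3}.$$

Finally, if $1\le R\le d\max\{\omega^2,(d/n)^{1/4}\}$, then $A_R=A_1=\max\{\omega^2,(d/n)^{1/4}\}$. The two bounds match whenever $R$ also covers the passes used by TCS, which proves Eq. (6). □
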